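# On the best possible shift in harmonic Rayleigh–Ritz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate harmonic Rayleigh–Ritz for a real symmetric $n\times n$ matrix can be if the real shift and the harmonic Ritz vector are both chosen optimally for a given $k$-dimensional subspace. For $k=2$ this choice recovers the best approximation in the subspace. For $3\le k\le n-3$, a simple interior eigenvalue and subspace angles up to an explicit threshold, it gains nothing in the worst case over refined Rayleigh–Ritz with one fixed shift, under a mild condition on the spectrum. Above the threshold we obtain a bound that depends on $k$ modulo 4, and is attained when three specified eigenvalues have multiplicity at least $k$. For Krylov subspaces with $k\ge2$, the optimal choice loses at most a factor $k-1$ in the squared tangent of the angle, whatever the spectrum, and this factor is sharp.

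**Key words.** harmonic Rayleigh–Ritz; refined Rayleigh–Ritz; optimal shift; a priori error bounds; Krylov subspaces; eigenvalue crossing

**AMS subject classification.** 65F15, 15A18, 15A22

## 1 Introduction

Many methods for the symmetric eigenvalue problem $Ax=\lambda x$ build a subspace $\mathcal V$ and extract an approximation to $x$ from it. When $\lambda$ is in the interior of the spectrum, the usual extraction methods are harmonic Rayleigh–Ritz [7, 8] and refined Rayleigh–Ritz [4]. Both contain a shift, and the quality of the extracted vector can depend strongly on its value.

Error bounds for harmonic Ritz vectors with a given shift can be found in [5, 9, 11, 12]. The influence of the shift on the associated eigenvalue enclosures is studied in [1, 2]. The work closest to ours is that of Sleijpen and van den Eshof [9, Section 4], who consider the shift that minimizes the angle with $x$. They point out that this shift depends on $\mathcal V$ and is hard to describe. Using a sharp bound from [10], they then find the shift for refined Rayleigh–Ritz that gives the best bound when it is chosen *independently* of $\mathcal V$. It is the midpoint of the two eigenvalues next to $\lambda$.

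This suggests a question that, to our knowledge, has not been considered. How good is the approximation at the truly optimal shift? We allow the shift and the harmonic Ritz vector to be chosen with full knowledge of $\mathcal V$ and $x$. A lower bound on the resulting error then applies to every strategy for adapting a real shift, combined with every strategy for selecting a vector.

Section 2 states the problem, and Section 3 describes the set of all harmonic Ritz vectors of a subspace. In Section 4 we give an error bound that uses no information about the spectrum. A topological argument improves the obvious bound when $k\equiv2,3\pmod 4$.

The worst case for an interior eigenvalue is the subject of Section 5. Suppose that $3\le k\le n-3$ and that $\lambda$ is simple, with at least three distinct eigenvalues on either side. We show that, throughout the range of angles where it applies, the bound for the fixed midpoint shift remains sharp after optimizing over all shifts and all harmonic Ritz vectors. For larger angles the bound of Section 4 is sharp, under an assumption on multiplicities.

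In Section 6 we show that Krylov subspaces behave quite differently. For them the optimal shift gives a nearly optimal vector, with a sharp constant that does not involve any gap.

## 2 Harmonic Rayleigh–Ritz with a free shift

Let $A$ be real symmetric of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $(\lambda,x)$ be an eigenpair with $\|x\|=1$. The orthonormal columns of $V\in\mathbb R^{n\times k}$ span $\mathcal V$. We write
$$\varepsilon\equiv\sin^2\angle(\mathcal V,x)$$
and assume that $0<\varepsilon<1$.

A nonzero $u\in\mathcal V$ is a *harmonic Ritz vector* for the shift $\sigma\in\mathbb R$ if
$$(A-\theta I)u\perp(A-\sigma I)\mathcal V \tag{1}$$
for some $\theta$. As in [9], the value $\theta=\infty$ is admitted, and (1) then reads $u\perp(A-\sigma I)\mathcal V$. A *refined Ritz vector* for the shift $\xi\in\mathbb R$ minimizes $\|(A-\xi I)u\|$ over the unit vectors of $\mathcal V$.

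Let $\mathcal H(\mathcal V)$ be the set of unit vectors that are harmonic Ritz vectors for at least one real shift. The error at the optimal shift is
$$\omega(\mathcal V)\equiv\min_{u\in\mathcal H(\mathcal V)}\sin^2\angle(u,x). \tag{2}$$
Clearly $\omega(\mathcal V)\ge\varepsilon$. We want to know how large $\omega(\mathcal V)$ can be for given $k$ and $\varepsilon$.

## 3 Some properties of the set of harmonic Ritz vectors

Condition (1) says that $(A-\sigma I)(A-\theta I)u\perp\mathcal V$. This observation underlies the relation between harmonic and refined Ritz vectors in [9, Theorem 4.1]. We use it in the following form.

**Lemma 3.1.** *Let $1,q_1,q_2$ be a basis of the real polynomials of degree at most two, and put $M_i\equiv V^Tq_i(A)V$. For a unit vector $u=Vz$ the following are equivalent.*

1. *$u\in\mathcal H(\mathcal V)$.*
2. *$q(A)u\perp\mathcal V$ for some nonzero real polynomial $q$ of degree at most two.*
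3. *$z$ is an eigenvector of $M(\phi)\equiv\cos\phi\,M_1+\sin\phi\,M_2$ for some real $\phi$.*

*Proof.* The first statement implies the second by (1). A polynomial as in the second statement satisfies $u^Tq(A)u=0$, so it has a real zero. It is therefore a multiple of $(t-\sigma)(t-\theta)$ or of $t-\sigma$, with $\sigma$ and $\theta$ real, and (1) follows. In particular, $q$ is not constant. Expanding $q$ in the given basis shows that the second and third statements are equivalent. ∎

Taking $q(t)=t-\theta$ or $q(t)=(t-\xi)^2-\nu^2$, we see that $\mathcal H(\mathcal V)$ contains all Ritz vectors and all refined Ritz vectors. The set depends only on $V^TAV$ and $V^TA^2V$, and it does not change if $A$ is replaced by $\pm A+cI$.

**Lemma 3.2.** *The minimum in (2) exists. For fixed $x$ and $k$, it is a lower semicontinuous function of $A$ and $\mathcal V$.*

*Proof.* Let $A_j\to A$ and $V_j\to V$, and let $V_j^Tq_j(A_j)V_jz_j=0$, where $z_j$ and the coefficient vector of $q_j$ have norm one. Along a subsequence both converge, and the limits satisfy $V^Tq(A)Vz=0$. Thus limits of harmonic Ritz vectors belong to $\mathcal H(\mathcal V)$. Both claims follow. ∎

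The next example shows that all shifts can fail at once.

**Example 3.1.** Let $0<\eta<1$, and let $A$ be the symmetric tridiagonal matrix of order 5 with zero diagonal and off-diagonal entries $\eta,\ 2,\ 2/\eta,\ 1$. Its null vector $x$ is a multiple of $(1,0,-\eta/2,0,1)^T$. For $V=[e_1,e_2,e_5]$ we have $\tan^2\angle(\mathcal V,x)=\eta^2/8$ and
$$
a\,V^T(A^2-I)V+b\,V^TAV=\begin{pmatrix}a(\eta^2-1)&b\eta&0\\ b\eta&a(\eta^2+3)&0\\0&0&0\end{pmatrix}.
$$
For $(a,b)\ne(0,0)$ the leading $2\times2$ block has negative determinant, so it does not have the eigenvalue zero. By Lemma 3.1, every harmonic Ritz vector lies in $\operatorname{span}(e_1,e_2)$ or in $\operatorname{span}(e_5)$. Its angle with $x$ therefore exceeds $\pi/4$, however small $\eta$ is.

## 4 An error bound that does not involve the spectrum

Define
$$
k'\equiv\begin{cases}k&\text{if }k\equiv0,1\pmod4,\\ k-1&\text{if }k\equiv2,3\pmod4.\end{cases}
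$$

### 4.1 The bound

The following proof tracks an eigenbasis along a path from a matrix to its negative. This idea is due to Lax [6], who used it to force multiple eigenvalues. See also [3].

**Theorem 4.1.** *For every unit vector $v\in\mathcal V$ there is a $u\in\mathcal H(\mathcal V)$ with $(u^Tv)^2\ge1/k'$. Consequently,*
$$\omega(\mathcal V)\le1-\frac{1-\varepsilon}{k'}. \tag{3}$$

*Proof.* Write $v=Vy$. Let $\ell(\phi)$ be the number of eigenspaces of $M(\phi)$ on which $y$ has a nonzero projection. The largest of these projections gives a unit eigenvector $z$ with $(z^Ty)^2\ge1/\ell(\phi)$. It therefore suffices to show that $\ell(\phi)\le k'$ for some $\phi$.

Suppose that $\ell(\phi)=k$ for all $\phi$. Then the eigenvalues of $M(\phi)$ are always simple. Order them increasingly, and normalize the unit eigenvectors $z_i(\phi)$ by $z_i(\phi)^Ty>0$. The orthogonal matrix $Z(\phi)=[z_1(\phi),\dots,z_k(\phi)]$ is continuous in $\phi$, so its determinant is constant.

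Since $M(\pi)=-M(0)$, we have $z_i(\pi)=z_{k+1-i}(0)$. Reversing $k$ columns multiplies the determinant by $(-1)^{k(k-1)/2}$. Hence $k\equiv0,1\pmod4$, and in that case $k'=k$.

For (3), take for $v$ the normalized projection of $x$ on $\mathcal V$ and use $(u^Tx)^2=(1-\varepsilon)(u^Tv)^2$. ∎

For $k=2$, every nonzero vector of $\mathcal V$ is thus a harmonic Ritz vector for some shift, and $\omega(\mathcal V)=\varepsilon$.

### 4.2 An extremal pencil

To show that $k'$ is the right number, we need a pencil whose eigenvectors all stay away from a fixed vector.

**Lemma 4.1.** *For every $k$ there are real symmetric $k\times k$ matrices $D_1,D_2$ and a unit vector $y$ such that $(z^Ty)^2\le1/k'$ for every $\phi$ and every unit eigenvector $z$ of $\cos\phi\,D_1+\sin\phi\,D_2$.*

*Proof.* The reflections
$$
R\equiv\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad
R'\equiv\begin{pmatrix}-\sin\phi&\cos\phi\\ \cos\phi&\sin\phi\end{pmatrix}
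$$
are linear in $(\cos\phi,\sin\phi)$, and $\operatorname{tr}R=\operatorname{tr}R'=\operatorname{tr}RR'=0$. For $j\ge1$ put
$$G_j\equiv4j\,R\otimes I+I\otimes R'.$$
This matrix has the simple eigenvalues $\pm4j\pm1$, with spectral projectors $\frac14(I\pm R)\otimes(I\pm R')$, where the signs are independent.

The vector $y_0\equiv\sqrt2\,(e_1\otimes e_1+e_2\otimes e_2)$ satisfies $y_0^T(X\otimes Y)y_0=2\operatorname{tr}(XY^T)$. Its projection on each eigenspace of $G_j$ therefore has squared norm
$$\tfrac12\operatorname{tr}\big((I\pm R)(I\pm R')\big)=1.$$

Write $k=4m+r$ with $0\le r\le3$. Form the direct sum of $G_1,\dots,G_m$, together with the block $R$ if $r\ge2$ and a $1\times1$ zero block if $r$ is odd. The eigenvalues of this sum are distinct, so each eigenvector belongs to a single block.

Let $\tilde y$ have component $y_0$ in each block $G_j$, and a fixed unit vector in each remaining block. Then $\|\tilde y\|^2=k'$, and $|z^T\tilde y|\le1$ for every unit eigenvector $z$. Take $y=\tilde y/\sqrt{k'}$. ∎

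## 5 The worst case for the optimal shift

In this section $\lambda=\lambda_p$ is simple and $1<p<n$. Put
$$\lambda_\pm\equiv\lambda_{p\pm1},\qquad \xi\equiv\tfrac12(\lambda_-+\lambda_+),$$
and let $\lambda_r$ be an eigenvalue farthest from $\xi$. Define
$$
C\equiv\frac{(\lambda_r-\xi)^2-(\lambda-\xi)^2}{(\lambda_+-\xi)^2-(\lambda-\xi)^2}
$$
and, for $\varepsilon\le1/C$,
$$
\Phi(\varepsilon)\equiv\frac{1+\varepsilon}2-\frac12\sqrt{(1-\varepsilon)^2-\frac{(C-1)^2}{C}\,\varepsilon}.
$$
We use the following known bound for the fixed shift $\xi$.

**Proposition 5.1** ([9, Proposition 4.1], from [10, Theorem 3.1]). *If $2\le k\le n-1$ and $\varepsilon<1/C$, then the refined Ritz vector $\hat u$ for the shift $\xi$ satisfies $\sin^2\angle(\hat u,x)\le\Phi(\varepsilon)$.*

Let $E_k(\varepsilon)$ be the supremum of $\omega(\mathcal V)$ over all $k$-dimensional subspaces with $\sin^2\angle(\mathcal V,x)=\varepsilon$. The matrix $A$ is fixed in this supremum.

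**Theorem 5.1.**

(a) *Let $\varepsilon\le1/C$ and $3\le k\le n-3$. Suppose that, counting multiplicities, at least two eigenvalues lie strictly between $\lambda$ and $\lambda_r$, and at least two lie on the other side of $\lambda$. Then*
$$E_k(\varepsilon)=\Phi(\varepsilon).$$

(b) *Let $\varepsilon>1/C$. Suppose that $\lambda_-$, $\lambda_+$ and $\lambda_r$ each have multiplicity at least $k$. Then*
$$E_k(\varepsilon)=1-\frac{1-\varepsilon}{k'},$$
*and the supremum is attained.*

The upper bound in (b) is Theorem 4.1. The upper bound in (a) follows from Proposition 5.1, because $\hat u\in\mathcal H(\mathcal V)$. It extends to $\varepsilon=1/C$ by approximating $\mathcal V$ with subspaces that make a smaller angle with $x$ and applying Lemma 3.2. The lower bounds are proved in Sections 5.2 and 5.3.

In both cases $C>1$. After replacing $A$ by $\pm(A-\lambda I)$, we may therefore assume that
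$$\lambda_-<\lambda=0<\lambda_+<\lambda_r.$$
We apply Lemma 3.1 with
$$
q_1(t)\equiv\frac{t(t-\lambda_--\lambda_+)}{-\lambda_-\lambda_+},\qquad q_2(t)\equiv t(t-\lambda_r),
$$
and write $B\equiv q_1(A)$ and $Q\equiv q_2(A)$. We have $q_1(0)=0$, $q_1(\lambda_\pm)=1$ and $q_1(\lambda_r)=C$. Moreover, $q_1\ge1$ at all nonzero eigenvalues. The polynomial $q_2$ is positive on $(-\infty,0)$ and negative on $(0,\lambda_r)$.

In both constructions we start from a subspace with $V^TQV=0$. A small perturbation can then give $V^TQV$ a prescribed direction. By Lemma 3.1, only this direction matters for the harmonic Ritz vectors.

### 5.1 Two lemmas

The first lemma supplies the direction needed for (a).

**Lemma 5.1.** *Let $m\ge0$ and $0<\gamma\le1$, and put*
$$
M\equiv\begin{pmatrix}0&0&0\\0&1&0\\0&0&m\end{pmatrix},\qquad
D\equiv\begin{pmatrix}0&0&2\gamma m\\0&0&1\\2\gamma m&1&0\end{pmatrix}.
$$
*If $z\in\mathbb R^3$ and the vectors $z$, $Mz$, $Dz$ are linearly dependent, then $(z_1+\gamma z_2)^2\le\|z\|^2$.*

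*Proof.* It suffices to show that $2\gamma z_1z_2\le z_3^2$. This is clear if $z_1z_2\le0$, so we may assume that $z_1,z_2>0$. The equation $\det[z,Mz,Dz]=0$ reads
$$z_1z_2(2\gamma mz_1+z_2)=mz_3^2\big(z_1+2\gamma(1-m)z_2\big).$$
Multiply by $2\gamma$ and use $4\gamma^2m(1-m)\le1$. This gives
$$2\gamma z_1z_2(2\gamma mz_1+z_2)\le z_3^2(2\gamma mz_1+z_2),$$
and the common factor is positive. ∎

The second lemma realizes a direction by a rotation that fixes $x$.

**Lemma 5.2.** *Let $Q$ be symmetric with $Qx=0$. Suppose that $x\notin\mathcal V$, that $V^TQV=0$, and that the null space of $QV$ is spanned by a unit vector $z_0$. For every symmetric $D'$ with $z_0^TD'z_0=0$ there is a skew-symmetric $\Omega$ with*
$$\Omega x=0,\qquad V^T(Q\Omega-\Omega Q)V=D'.$$

*Proof.* The matrix $W\equiv(I-xx^T)V$ has full column rank, $QW=QV$ and $W^TQW=0$. For skew-symmetric $\Omega$ with $\Omega x=0$, the linear map in the statement equals $\Omega\mapsto W^T(Q\Omega-\Omega Q)W$.

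Let the symmetric matrix $N$ be orthogonal to the range of this map in the trace inner product, and put $Y\equiv WNW^T$. Then $\operatorname{tr}\big((YQ-QY)\Omega\big)=0$ for all admissible $\Omega$. Since $YQ-QY$ is itself admissible, $YQ=QY$.

Because $YQY=0$, we obtain $(QY)^T(QY)=QYQY=0$. Hence $QY=0$, and so $QVN=0$. It follows that $N$ is a multiple of $z_0z_0^T$. The range therefore contains every symmetric matrix orthogonal to $z_0z_0^T$. ∎

### 5.2 Small angles

*Proof of the lower bound in Theorem 5.1(a).* Choose orthonormal eigenvectors $x_-,x_+,x_r$ for $\lambda_-,\lambda_+,\lambda_r$. By assumption there are two further orthonormal eigenvectors $x'$ and $x''$, orthogonal to these, with eigenvalues in $(-\infty,0)$ and $(0,\lambda_r)$ respectively. We first take $k=3$ and work in the invariant subspace spanned by $x$ and these five vectors.

By the signs of $q_2$, there are unit vectors
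$$f\in\operatorname{span}(x_-,x_+),\qquad g\in\operatorname{span}(x',x'')$$
with $f^TQf=g^TQg=0$. The vectors $Qf$ and $Qg$ are nonzero and orthogonal, and $Bf=f$.

For $0<\psi<\pi/2$ put
$$
v_1\equiv\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,(\cos\psi\,f+\sin\psi\,x_r),\qquad
v_2\equiv-\sin\psi\,f+\cos\psi\,x_r.
$$
These vectors are orthonormal, and
$$
\begin{aligned}
v_1^TBv_2&=\sqrt\varepsilon\,(C-1)\sin\psi\cos\psi>0,\\
v_2^TBv_2-v_1^TBv_1&=(C-\varepsilon)\cos^2\psi+(1-\varepsilon C)\sin^2\psi>0.
\end{aligned}
$$
Let $u_1,u_2$ be the unit Ritz vectors of $B$ in $\operatorname{span}(v_1,v_2)$, with Ritz values $\mu_1<\mu_2$. With suitable signs, $v_1=\cos\alpha\,u_1+\sin\alpha\,u_2$, where $0<\alpha<\pi/4$ and
$$
\tan2\alpha=\frac{2\sqrt\varepsilon\,(C-1)\sin\psi\cos\psi}{(C-\varepsilon)\cos^2\psi+(1-\varepsilon C)\sin^2\psi}.
$$
The supremum of $\tan^22\alpha$ over $\psi$ is $\varepsilon(C-1)^2/\big((C-\varepsilon)(1-\varepsilon C)\big)$, which is infinite if $\varepsilon=1/C$. Since
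$$\varepsilon(C-1)^2+(C-\varepsilon)(1-\varepsilon C)=C(1-\varepsilon)^2,$$
the supremum of $\sin^22\alpha$ is $\varepsilon(C-1)^2/\big(C(1-\varepsilon)^2\big)$. Equivalently,
$$\sup_\psi\big(1-(1-\varepsilon)\cos^2\alpha\big)=\Phi(\varepsilon). \tag{4}$$
So far we have only recovered the worst case for the fixed shift $\xi$, as in [10]. We now use $g$ to prevent any other shift from doing better.

Fix $\psi$ and put $V\equiv[u_1,u_2,g]$. Then
$$
V^Tx=\sqrt{1-\varepsilon}\,(\cos\alpha,\sin\alpha,0)^T,\qquad
V^TBV=\operatorname{diag}(\mu_1,\mu_2,\mu_3),\qquad V^TQV=0,
$$
where $\mu_3=g^TBg\ge1\ge\varepsilon C\ge v_1^TBv_1\ge\mu_1$. The range of $QV$ is $\operatorname{span}(Qf,Qg)$, so its null space is spanned by one unit vector $z_0$.

Take $M$ and $D$ from Lemma 5.1 with
$$m=\frac{\mu_3-\mu_1}{\mu_2-\mu_1},\qquad\gamma=\tan\alpha.$$
Let $\Omega$ be given by Lemma 5.2 for $D'=D-(z_0^TDz_0)I$. The matrix $V_\eta\equiv e^{\eta\Omega}V$ has orthonormal columns and satisfies $V_\eta^Tx=V^Tx$. Its range $\mathcal V_\eta$ therefore makes the prescribed angle with $x$. As $\eta\to0$,
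$$
V_\eta^TBV_\eta\to\mu_1I+(\mu_2-\mu_1)M,\qquad \eta^{-1}V_\eta^TQV_\eta\to D'.
$$

If $V_\eta z_\eta\in\mathcal H(\mathcal V_\eta)$, then Lemma 3.1 gives
$$\det\big[z_\eta,\ V_\eta^TBV_\eta z_\eta,\ \eta^{-1}V_\eta^TQV_\eta z_\eta\big]=0.$$
Every limit point $z$ of the $z_\eta$ thus satisfies $\det[z,Mz,Dz]=0$. By Lemma 5.1,
$$(z^TV^Tx)^2=(1-\varepsilon)\cos^2\alpha\,(z_1+\gamma z_2)^2\le(1-\varepsilon)\cos^2\alpha.$$
Hence
$$\liminf_{\eta\to0}\omega(\mathcal V_\eta)\ge1-(1-\varepsilon)\cos^2\alpha.$$
Together with (4), this proves the claim for $k=3$.

For $3<k\le n-3$, extend $\mathcal V_\eta$ by $k-3$ of the remaining $n-6$ eigenvectors. The angle with $x$ is unchanged, and the pencil of Lemma 3.1 is block diagonal. The component in $\mathcal V_\eta$ of any harmonic Ritz vector of the extended space is therefore zero or a harmonic Ritz vector of $\mathcal V_\eta$. The other component is orthogonal to $x$. Thus $\omega$ does not decrease. ∎

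### 5.3 Large angles

*Proof of the lower bound in Theorem 5.1(b).* Take $D_1,D_2,y$ from Lemma 4.1, put $c\equiv\sqrt{1-\varepsilon}\,y$, and choose $\mu$ with $1<\mu<\varepsilon C$. The linear equations
$$
\begin{aligned}
P_-+P_++P_r&=I-cc^T,\\
P_-+P_++CP_r&=\mu I+\eta D_1,\\
q_2(\lambda_-)P_-+q_2(\lambda_+)P_+&=\eta D_2
\end{aligned} \tag{5}
$$
determine symmetric $k\times k$ matrices $P_-,P_+,P_r$ that depend continuously on $\eta$. For $\eta=0$,
$$
(C-1)P_r=(\mu-1)I+cc^T,\qquad (C-1)(P_-+P_+)=(C-\mu)I-Ccc^T.
$$
Both right-hand sides are positive definite, the second because its smallest eigenvalue is $\varepsilon C-\mu$. Since $q_2(\lambda_-)>0>q_2(\lambda_+)$, the matrices $P_-$ and $P_+$ are positive multiples of their sum. Hence all three matrices are positive definite for some small $\eta>0$.

Let $X_-,X_+,X_r$ each consist of $k$ orthonormal eigenvectors for $\lambda_-,\lambda_+,\lambda_r$ respectively, and put
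$$V\equiv xc^T+X_-P_-^{1/2}+X_+P_+^{1/2}+X_rP_r^{1/2}.$$
By (5),
$$V^TV=I,\qquad V^Tx=c,\qquad V^TBV=\mu I+\eta D_1,\qquad V^TQV=\eta D_2.$$
Lemmas 3.1 and 4.1 now give $(u^Tx)^2\le(1-\varepsilon)/k'$ for every $u\in\mathcal H(\mathcal V)$. ∎

### 5.4 Discussion

Theorem 5.1(a) is a minimax statement. Under its assumptions, it makes no difference to the worst case whether the shift is chosen before or after the subspace is known. For $\varepsilon\to0$,
$$\Phi(\varepsilon)=\frac{(C+1)^2}{4C}\,\varepsilon+O(\varepsilon^2).$$
In the experiment of [9, Section 4.4], we have $\lambda_-=100$, $\lambda=110$, $\lambda_+=114$ and $\lambda_r=1$, so $C\approx280.7$. For that matrix there are three-dimensional subspaces, arbitrarily close to $x$, on which every shift gives an angle at least about $8.4$ times the optimal one. On two-dimensional subspaces the best shift loses nothing.

Our constructions start from degenerate subspaces, but the poor behavior is stable. By Lemma 3.2, the subspaces on which $\omega$ exceeds a given number form an open set. For the same reason, matrices with simple, closely clustered eigenvalues come arbitrarily near the value in (b). We do not determine $E_k(\varepsilon)$ for $\varepsilon>1/C$ and an arbitrary fixed matrix.

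Finally, $\Phi(1/C)=\frac12(1+1/C)$. When the assumptions on $A$ in both parts hold, $E_3$ is therefore continuous at the threshold $1/C$, whereas $E_k$ jumps there for every $k\ge4$.

## 6 Krylov subspaces

A Krylov subspace of dimension $k$ satisfies $\dim(\mathcal V+A\mathcal V)\le k+1$. This property alone removes the dependence on the spectrum. In this section $\lambda$ need not be simple or interior.

### 6.1 An error bound

**Theorem 6.1.** *Let $k\ge2$ and $\dim(\mathcal V+A\mathcal V)\le k+1$. Then there is a $u\in\mathcal H(\mathcal V)$ with*
$$\tan^2\angle(u,x)\le(k-1)\tan^2\angle(\mathcal V,x). \tag{6}$$
*With $k$ in place of $k-1$, the inequality holds for some harmonic Ritz vector with the shift $\sigma=\lambda$.*

The proof starts with the familiar modification of the last diagonal entry of the extended Lanczos matrix, compare [8, Section 7].

*Proof.* Let $\tilde x$ be the projection of $x$ on $\mathcal W\equiv\mathcal V+A\mathcal V$. Then $\tilde x\perp(A-\lambda I)\mathcal V$. If $\tilde x\in\mathcal V$, it is a harmonic Ritz vector for $\sigma=\lambda$ that makes the optimal angle with $x$, and we are done.

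Otherwise, let $b\in\mathcal W$ be a unit vector orthogonal to $\mathcal V$, so that $b^T\tilde x\ne0$. The compression $A_{\mathcal W}$ of $A$ to $\mathcal W$ satisfies $(A_{\mathcal W}-\lambda I)\tilde x=\beta b$ for some $\beta$. The symmetric operator
$$A_{\mathcal W}-\frac{\beta}{b^T\tilde x}\,bb^T$$
on $\mathcal W$ agrees with $A$ on $\mathcal V$ and has the eigenpair $(\lambda,\tilde x)$. With $\rho\equiv\|\tilde x\|^{-2}\ge1$, every nonzero $u\in\mathcal V$ satisfies
$$\tan^2\angle(u,x)=\rho-1+\rho\tan^2\angle(u,\tilde x).$$
An inequality of the form (6) for $\tilde x$, with any constant at least one, therefore implies the same inequality for $x$. We may thus assume that $n=k+1$ and $\mathcal V=b^\perp$.

Complete $x$ to an orthonormal eigenbasis $x,x_1,\dots,x_k$, with eigenvalues $\lambda,t_1,\dots,t_k$. Write
$$b=\sqrt\varepsilon\,x+\sum_jb_jx_j,\qquad w_j\equiv b_j^2,\qquad\sum_jw_j=1-\varepsilon.$$
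If $w_j>0$, the vector
$$u_j\equiv b_jx-\sqrt\varepsilon\,x_j\in\mathcal V \tag{7}$$
is annihilated by $(A-\lambda I)(A-t_jI)$. It is a harmonic Ritz vector for $\sigma=\lambda$, and $\tan^2\angle(u_j,x)=\varepsilon/w_j$. Taking the largest $w_j$ proves the second statement.

For (6) it suffices to find two indices $i\ne l$ with the following property: if $w_i+w_l>0$, then some harmonic Ritz vector $u$ satisfies
$$\tan^2\angle(u,x)\le\frac{\varepsilon}{w_i+w_l}. \tag{8}$$
Indeed, one of the $k-1$ numbers $w_i+w_l$ and $w_j$ $(j\ne i,l)$ is at least $(1-\varepsilon)/(k-1)$.

If $t_i=\lambda$ for some $i$, take any $l\ne i$. The vector
$$u=(w_i+w_l)x-\sqrt\varepsilon\,(b_ix_i+b_lx_l)$$
lies in $\mathcal V$, is annihilated by $(A-\lambda I)(A-t_lI)$, and gives equality in (8).

Now let all $t_j$ differ from $\lambda$. If they lie on both sides of $\lambda$, let $t_i$ and $t_l$ be the nearest ones on either side, and put $q(t)=(t-t_i)(t-t_l)$. Otherwise, let $t_i$ and $t_l$ be the smallest and the largest, and put $q(t)=-(t-t_i)(t-t_l)$. In both cases $q(\lambda)<0\le q(t_j)$ for all $j$.

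For $0<s<-q(\lambda)$ define
$$u\equiv s\,(q(A)+sI)^{-1}b=f_0\sqrt\varepsilon\,x+\sum_jf_jb_jx_j,$$
where $f_0=s/(q(\lambda)+s)$ and $f_j=s/(q(t_j)+s)$. For $j\ge1$ we have $0<f_j\le1$, and $f_i=f_l=1$. The number
$$b^Tu=\varepsilon f_0+\sum_jw_jf_j$$
is positive for small $s$ and tends to $-\infty$ as $s\to-q(\lambda)$. Choose $s$ such that it vanishes. Then $u\in\mathcal V$ and $(q(A)+sI)u\perp\mathcal V$, so $u$ is a harmonic Ritz vector by Lemma 3.1. Finally,
$$
\tan^2\angle(u,x)=\varepsilon\,\frac{\sum_jw_jf_j^2}{\big(\sum_jw_jf_j\big)^2}\le\frac{\varepsilon}{\sum_jw_jf_j}\le\frac{\varepsilon}{w_i+w_l}.\qquad∎
$$

### 6.2 Sharpness

**Theorem 6.2.** *Let $k\ge2$ and $0<\varepsilon\le1/(2k-1)$. Over all real symmetric matrices and their $k$-dimensional Krylov subspaces with $\sin^2\angle(\mathcal V,x)=\varepsilon$, the constant $k-1$ in (6) cannot be decreased.*

*Proof.* Put
$$w\equiv\frac{1-\varepsilon}{k-1},\qquad\tau\equiv\frac\varepsilon w.$$
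Then $\tau$ is the right-hand side of (6), and $\tau\le\frac12$. For $0<\delta<1$ take $x=e_1$ and
$$
A=\operatorname{diag}(0,-\delta,\delta,1,\dots,k-2),\qquad
b=\big(\sqrt\varepsilon,\sqrt{w/2},\sqrt{w/2},\sqrt w,\dots,\sqrt w\big)^T,\qquad\mathcal V=b^\perp.
$$
The eigenvalues of $A$ are distinct and $b$ has no zero entry. The Lanczos process started with $b$ therefore gives an unreduced tridiagonal matrix of order $k+1$. Reversing its basis shows that $\mathcal V$ is the Krylov subspace generated by the last Lanczos vector.

Suppose that, along a sequence $\delta\to0$, there are harmonic Ritz vectors $u$ with $\tan^2\angle(u,x)\le\tau'$ for a fixed $\tau'<\tau$. By Lemma 3.1, $q(A)u$ is a multiple of $b$ for some $q$ of degree one or two with real zeros.

If $q(A)u=0$, then $u$ has at most two nonzero entries. It is then a multiple of one of the vectors (7), for which $\tan^2\angle(u,x)\ge\tau$. Hence $q(A)u\ne0$, and $q$ vanishes at no eigenvalue. After scaling we have $u=q(A)^{-1}b$ with
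$$q(t)=(1-\alpha t)(1-\beta t),\qquad\alpha,\beta\in\mathbb R,\quad|\alpha|\ge|\beta|.$$

Put $f_\pm\equiv1/q(\pm\delta)$, $m\equiv\frac12(f_-+f_+)$, and $f_j\equiv1/q(j)$ for $1\le j\le k-2$. The conditions $b^Tu=0$ and $\tan^2\angle(u,x)\le\tau'$ become
$$
m+\sum_jf_j=-\tau,\qquad F\equiv\tfrac12(f_-^2+f_+^2)+\sum_jf_j^2\le\tau\tau'<\tau^2. \tag{9}
$$
We may pass to a subsequence on which $f_\pm$ and all $f_j$ converge. The limits again satisfy (9).

Since $F<\frac14$, we have $|q(\delta)|>\sqrt2$, and so $|\alpha|\to\infty$. Consequently $f_j$ can have a nonzero limit only if $\beta\to1/j$. This happens for at most one $j$.

If it happens for none, then in the limit $m=-\tau$ and $F\ge m^2=\tau^2$, which contradicts (9).

If it happens for one $j$, then $\beta$ is bounded. The numbers $g_\pm\equiv(1\mp\beta\delta)f_\pm=1/(1\mp\alpha\delta)$ satisfy $g_-+g_+=2g_-g_+$, so in the limit $m=f_-f_+$. Hence $m\le m^2$. Since $|m|<1$, this gives $m\le0$. Therefore
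$$F=2m^2-m+(\tau+m)^2=\tau^2+3m^2-(1-2\tau)m\ge\tau^2,$$
which again contradicts (9). ∎

### 6.3 Discussion

On the basis of experiments, Sleijpen and van den Eshof suggested the inequality with constant $k$ for the shift $\sigma=\lambda$ [9, Section 5]. Theorem 6.1 confirms it for Krylov subspaces. Theorems 6.1 and 6.2 show that complete freedom in the shift gives exactly the constant $k-1$.

The hypothesis $\dim(\mathcal V+A\mathcal V)\le k+1$ cannot be relaxed. In Example 3.1 this dimension is $k+2$, and no inequality of the form (6) holds with a constant depending only on $k$, whichever shift is used. Experiments on Krylov subspaces may therefore give too favorable an impression of what tuning the shift can achieve on more general subspaces.
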